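# On the Number of Simulated Transitions Needed to Estimate the Mixing Time of a Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Markov chain with $n$ states and an unknown transition matrix $P$ is considered. The only available operation is to simulate a transition from a chosen state. For every ergodic chain, the mixing time $t_{\rm mix}$ is estimated within a factor $O(\ln\ln n)$ using $\tilde O(nt_{\rm mix})$ transitions. More generally, any factor $K$ exceeding an absolute constant is attained using $\tilde O(n^{1+2^{-\Omega(K)}}t_{\rm mix})$ transitions. Neither reversibility nor a lower bound on the stationary probabilities is assumed. A worst-case lower bound in the same model shows that the order $\ln\ln n$ and the form $1+2^{-\Theta(K)}$ of the exponent are optimal. For irreducible chains, the same accuracy is obtained for the best constant $\tau$ in the inequality $\|p-\pi\|_1\le\tau\|pP-p\|_1$, where $\pi$ is the stationary distribution. In that case, $nt_{\rm mix}$ is replaced by Kemeny's constant. This gives a stopping rule for the Monte Carlo computation of the PageRank vector that needs no information about the spectral gap.

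**Keywords:** Markov chain Monte Carlo, mixing time, distribution testing, lower bounds, random spanning forests, PageRank.

## 1. INTRODUCTION

The PageRank vector [1] is a probability distribution $\pi$ satisfying $\pi=\pi P$, where $P$ is a stochastic $n\times n$ matrix. (Distributions are written as rows, and $n\ge2$.) It can be approximated by simulating the chain and counting visits. Gasnikov and Dmitriev [2] analyzed this Markov chain Monte Carlo (MCMC) method and compared it with methods that minimize the residual $pP-p$. They pointed out a difficulty with each approach. The user of MCMC does not know when to stop, and a small residual need not mean a small error. A sizable teleportation probability removes both difficulties. Without it, the speed of convergence has to be measured, and the present paper determines what this costs.

A *query* names a state $x$ and returns an independent draw from $P(x,\cdot)$. Thus, the chain can be restarted anywhere, but the entries of $P$ cannot be read. Arithmetic operations and the generation of a uniform random integer have unit cost. We call $P$ *ergodic* if all rows of $P^t$ converge to the same distribution $\pi$; transient states are allowed. Set

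$$t_{\rm mix}=\min\Big\{t:\ \max_x\|P^t(x,\cdot)-\pi\|_{TV}\le 1/4\Big\}.$$

A number $\hat T$ estimates $t_{\rm mix}$ *within a factor* $K$ if $t_{\rm mix}\le\hat T\le Kt_{\rm mix}$. Our main result is that, with $\tilde O(Rnt_{\rm mix})$ queries, one can attain a factor of order

$$\ell(n,R)=\ln\Big(2+\frac{\ln n}{\ln R}\Big),\qquad R\ge9,$$

whereas $Rnt_{\rm mix}$ queries with $R\ge\ln n$ cannot give a factor of smaller order. Here, $\tilde O$ hides powers of the logarithms of $n$ and of the time parameters of the chain.

The residual is related to the error by the constant

$$\tau=\max\Big\{\frac{\|z\|_1}{\|z(I-P)\|_1}:\ z\ne0,\ \sum_xz_x=0\Big\}.$$

Indeed, $\|p-\pi\|_1\le\tau\|pP-p\|_1$ for every distribution $p$. Our second result is an algorithm for estimating $\tau$.

**Remark 1.** Let $\delta(Q)=\max_{x,x'}\|Q(x,\cdot)-Q(x',\cdot)\|_{TV}$. This coefficient is submultiplicative, and $\delta(P^t)\le1/4$ implies $t\ge t_{\rm mix}$. Conversely, $\delta(P^t)\le2^{-j}$ for $t\ge jt_{\rm mix}$ (see [3, Chapter 4]). Hence,

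$$1/2\le\tau\le\sum_{t\ge0}\delta(P^t)\le2t_{\rm mix}.\tag{1}$$

Write $\operatorname{osc}f=\max f-\min f$. By duality, $\tau$ is also the least constant such that

$$\operatorname{osc}f\le\tau\operatorname{osc}(Pf-f)\quad\text{for all functions } f.\tag{2}$$

**Remark 2.** Let $P$ be irreducible, with eigenvalues $1,\lambda_2,\dots,\lambda_n$, and let $T_y\ge0$ be the hitting time of $y$. Kemeny's constant is

$$H=\sum_y\pi_yE_\pi T_y=\sum_{j=2}^n\frac1{1-\lambda_j}.$$

It is known [4] that $\max_j|1-\lambda_j|^{-1}\le\tau\le H$. Therefore, $H\le2nt_{\rm mix}$. Also, $H\le n/\alpha$, where $\alpha=1-\max_j|\lambda_j|$ is the spectral gap. Often $H$ is much smaller. For the lazy walk on a three-dimensional torus, $H$ is of order $n$, while $nt_{\rm mix}$ is of order $n^{5/3}$.

The paper is organized as follows. Section 2 compares the known bounds with the new ones. Section 3 introduces a two-step collision experiment, which is the main new tool. Section 4 uses it to estimate $t_{\rm mix}$. Section 5 treats $\tau$ and the stopping of MCMC. Section 6 contains the lower bound. The proofs are collected in the Appendix.

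## 2. OVERVIEW AND DISCUSSION OF KNOWN AND NEW METHODS FOR ESTIMATING THE MIXING TIME

In the table, complexity is the number of transitions at a fixed confidence level. We write $\pi_{\min}=\min_x\pi_x\le1/n$, and $\gamma_{\rm ps}$ is the pseudo-spectral gap used in [7].

| Method | Condition | Complexity | Objective |
|---|---|---|---|
| Batu et al. [5] | Restarts | $\tilde O(n^{5/3}t)$ | Test whether $\delta(P^t)$ is $O(n^{-1/3})$ or $\Omega(1)$ |
| Hsu et al. [6] | One path, reversible | $\tilde O(1/(\alpha\pi_{\min}))$ | $t_{\rm mix}$ within $O(\ln\pi_{\min}^{-1})$ |
| Wolfer, Kontorovich [7] | One path | $\tilde O(1/(\gamma_{\rm ps}\pi_{\min}))$ | $t_{\rm mix}$ within $O(\ln\pi_{\min}^{-1})$ |
| Wolfer [8], worst case | One path | $\tilde O(nt_{\rm mix}/\pi_{\min})$ | $t_{\rm mix}$ within $O(1)$ |
| Learning every row of $P^t$ | Restarts | $\tilde O(n^2t_{\rm mix})$ | $t_{\rm mix}$ within $O(1)$ |
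| Theorem 1, $0<\eta\le1$ | Restarts | $\tilde O(n^{1+\eta}t_{\rm mix})$ | $t_{\rm mix}$ within $O(\ln(2/\eta))$ |
| Theorem 1 | Restarts | $\tilde O(nt_{\rm mix})$ | $t_{\rm mix}$ within $O(\ln\ln n)$ |
| Theorem 2 | Restarts, irreducible | $\tilde O(H)$ | $\tau$ within $O(\ln\ln n)$ |

The methods of [6–8] observe a single trajectory. This is weaker access than ours, and it accounts for their dependence on $\pi_{\min}$, which can be exponentially small on a directed graph.

The closest work in our model is [5]. It builds on the collision counts of Goldreich and Ron [9] and applies a closeness test to every row of $P^t$. Acceptance is guaranteed only when the rows are polynomially close, which may take of order $t_{\rm mix}\ln n$ steps. A test that must tolerate a constant distance needs $\Omega(n/\ln n)$ samples for one pair of distributions [10]. Thus, testing row by row leads either to a logarithmic factor or to almost quadratic cost.

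Two observations avoid this alternative. First, a walk that has already spread over $s$ states is unlikely to be in a set of much fewer than $s$ states. It is then enough to examine about $n/s$ random states, and about $s$ queries can be spent on each. Second, $s$ queries suffice to certify that a state spreads over $s^{3/2}$ states in two steps, even when a small constant fraction of each row is arbitrary. Iterating $s\mapsto s^{3/2}$ reaches $n$ in $O(\ln\ln n)$ rounds.

We also use several known tools. The splitting of heavy states is due to Diakonikolas and Kane [11]. Section 5 relies on Wilson's algorithm [12], and the idea that the roots of a random forest form an easily reached set is taken from Avena and Gaudillière [13]. It is known that $O(H)$ expected transitions suffice to produce one stationary sample of an unknown chain, approximately [14] or exactly [12, 15]. Those procedures do not estimate the mixing time, and they pay this price for each sample.

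## 3. COLLISION EXPERIMENT

Let $Q$ be a stochastic matrix, $u$ a state, and $h$ a positive integer. The *$h$-experiment at $u$* is as follows. Every draw uses fresh randomness.

**Step 1.** Repetition: draw $v$ from $Q(u,\cdot)$, and then draw $h^2+1$ states from $Q(v,\cdot)$. Set $\xi=1$ if the first of them occurs among the others, and $\xi=0$ otherwise.

**Step 2.** Branching: draw $v_1,\dots,v_h,v'_1,\dots,v'_h$ from $Q(u,\cdot)$. For each of these $2h$ draws, generate a list of $h$ successors from its row.

**Step 3.** Matching: form a bipartite graph in which $i$ is joined to $j$ if the lists of $v_i$ and $v'_j$ share a state. Find an inclusion-maximal matching, and let $\zeta$ be its size divided by $h$.

**Step 4.** Output: $\xi+\zeta$.

The experiment takes $O(h^2)$ queries and operations. To find the matching, store with each observed state the left indices that contain it. Then scan the right lists greedily, discarding stored indices that are already matched.

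Denote the expected output by $\theta_h(u)$.

**Lemma 1.** *If $\rho$ is any row of $Q$, then*

$$\theta_h(u)\le3\delta(Q)+h\|\rho\|_2+h^3\|\rho Q\|_2^2.$$

**Lemma 2.** *For every stochastic matrix $Q$,*

$$\sum_y\min\{Q^2(u,y),h^{-3}\}\ge1-2E\xi-4\sqrt{E\zeta}.$$

*In particular, the left-hand side is at least $1/2$ if $\theta_h(u)\le1/100$.*

**Remark 3.** The number of collisions could not be used in place of $\zeta$, because a small fraction of atypical $v_i$ can produce very many collisions. Each of them adds at most one edge to a matching. Lemmas 1 and 2 do not contradict [10], since the experiment samples the intermediate states repeatedly.

## 4. ALGORITHM FOR ESTIMATING THE MIXING TIME

We first describe a *mixing test*. Its inputs are a number $R\ge9$ and query access to a stochastic matrix $Q$ with $m$ states. Below, $C_1$ is a sufficiently large absolute constant.

**Step 1.** Scales: set $\bar h=\lceil m^{1/3}\rceil$ and

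$$h_1=\min\{\lfloor\sqrt R\rfloor,\bar h\},\qquad h_{i+1}=\min\{\lfloor h_i^{3/2}\rfloor,\bar h\}.$$

Let $c$ be the first index with $h_c=\bar h$. Set $s_0=1$, $s_i=h_i^3$ for $1\le i\le c$, $L=64c$, and $\Lambda=2L+1$.

**Step 2.** Splitting: fix a state $x_0$, and draw $M=10^8\bar h^3$ states from each of $Q(x_0,\cdot)$ and $Q^2(x_0,\cdot)$. Replace every state $y$ by $a_y$ copies, where $a_y-1$ is the number of times $y$ was drawn. Each copy moves as the original did, and a transition to $y$ ends at a uniformly chosen copy of $y$.

From now on, $Q$ is this chain on $N=m+2M$ states, and $\rho$ is the row of a copy of $x_0$. Splitting does not change $\delta(Q^j)$ for any $j\ge1$.

**Step 3.** Selection: let $\nu_0$ be uniform on the $N$ states, and set

$$\nu=\frac1{L+1}\sum_{j=0}^L\nu_0Q^{2j},\qquad\eta_i=\frac{s_i}{32(L+1)^3N}.$$

For $i=0,\dots,c$, draw a group of $k_i=\lceil3/\eta_i\rceil$ independent states from $\nu$. Let $k=\sum_ik_i$.

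**Step 4.** Intermediate checks: at each state of group $i<c$, repeat the $h_{i+1}$-experiment $\lceil C_1\ln k\rceil$ times. The state passes if the average output is at most $1/200$.

**Step 5.** Final checks: for each state $u$ of group $c$, take $\lceil C_1(N+\ln k)\rceil$ draws from each of $Q(u,\cdot)$ and $\rho$. The state passes if the two empirical distributions are within $1/32$ in total variation.

**Step 6.** Output: accept if all the selected states pass, and reject otherwise.

**Proposition.** *Let $\ell=\ell(m,R)$. Then $\Lambda=O(\ell)$, and the test uses $O(Rm\ell^4\ln(2m))$ queries and operations. If $\delta(Q)\le2^{-12}$, it accepts with probability at least $0.9$. If $\delta(Q^\Lambda)>1/4$, it rejects with probability at least $0.9$.*

To estimate $t_{\rm mix}$, apply the test to $Q=P^t$ for $t=2^j$, $j=0,1,\dots$. At scale $j$, reduce its error probability to $\sigma/(2(j+1)^2)$ by a majority vote. At the first acceptance, output $\hat T=\Lambda t$.

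**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $P$ be ergodic, $R\ge9$, $0<\sigma\le1/2$, and $\ell=\ell(n,R)$. With probability at least $1-\sigma$, the algorithm returns $\hat T$ such that*

$$t_{\rm mix}\le\hat T\le C\ell\,t_{\rm mix}$$

*and uses*

$$O\Big(Rn\,t_{\rm mix}\,\ell^4\ln n\,\ln\frac{\ln(4t_{\rm mix})}{\sigma}\Big)$$

*queries and operations.*

**Remark 4.** The constants were chosen to keep the proofs short, and they are too large for practical use. The theorem says nothing about factors close to 1.

## 5. FROM THE RESIDUAL TO THE ERROR

Now let $P$ be irreducible, possibly periodic. To estimate $\tau$, it suffices to test the chain on a small subset of its states.

Fix an integer $t\ge2$. At each step, the *killed walk* jumps to an extra absorbing state $\partial$ with probability $1/t$, and otherwise it moves according to $P$. Its last position before death has the personalized PageRank distribution $G(x,\cdot)$, where $x$ is the starting state and

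$$G=\frac1t\sum_{j\ge0}\Big(1-\frac1t\Big)^jP^j.$$

Wilson's algorithm starts with the tree $\{\partial\}$ and takes the states in turn. From each, it runs the killed walk until the current tree is reached, and then attaches the loop-erased path. A state whose parent is $\partial$ is called a *root*. We use the cycle-popping theorem [12, 15]: the joint law of the final tree and of the numbers of steps made from the individual states does not depend on the order in which the states are taken.

For $j=1,2,\dots$, perform the following steps with $t=2^j$ and $\sigma_j=1/(100j^2)$.

**Step 1.** Reduction: run Wilson's algorithm $\lceil5\ln(n/\sigma_j)\rceil$ times independently, and let $V$ be the union of the root sets.

**Step 2.** Induced chain: define a matrix $Q$ on $V$ as follows. Run the killed walk. From its last position, follow $P$ until $V$ is reached, possibly in zero steps.

**Step 3.** Test: apply the mixing test to $Q$, reducing its error probability to $\sigma_j$ by a majority vote.

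**Step 4.** Termination: if the test accepts, output $\hat T=20\Lambda t$ and stop.

**Theorem 2.** *There is an absolute constant $C$ such that, for every irreducible $P$ and every $R\ge9$, with probability at least $0.9$, this algorithm uses $\tilde O(RH)$ queries and operations and returns $\hat T$ with*

$$\tau\le\hat T\le C\,\ell(n,R)\,\tau.$$

On this event, $\|p-\pi\|_1\le\hat T\|pP-p\|_1$ holds simultaneously for all distributions $p$, whichever method produced them. The same number tells MCMC when to stop.

**Corollary 1.** *Let $P$ be irreducible, $R\ge9$, and $0<\varepsilon<1$. After computing $\hat T$, simulate $\lceil240\hat T/\varepsilon^2\rceil$ steps from any state, and let $p$ be the vector of visit frequencies. With probability at least $0.8$, we have $\|p-\pi\|_2\le\varepsilon$ and the total number of queries is*

$$\tilde O(RH)+O\big(\ell(n,R)\,\tau\,\varepsilon^{-2}\big).$$

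## 6. LOWER BOUND

Let $U$ be the matrix with all entries $1/n$. For an integer $t\ge1$, set

$$P_0=\Big(1-\frac1t\Big)I+\frac1tU.$$

This chain has $\tau=t$, $H=(n-1)t$, and $t/2\le t_{\rm mix}\le2t$.

Call an algorithm *valid* if, on every irreducible aperiodic chain with $n$ states, it outputs a number $\hat T<\tau/2$ with probability at most $0.1$. By (1), any algorithm that bounds $\tau$ or $t_{\rm mix}$ from above with confidence $0.9$ is valid. Its queries may be adaptive.

**Theorem 3.** *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$, all $t\ge1$, and every valid algorithm run on $P_0$.*

*(a) Let $R\ge\ln n$ and $c=\lfloor\log_2(\ln n/\ln R)\rfloor-5\ge1$. The probability that the algorithm stops within $Rnt$ queries with an output $\hat T<ct/4$ is at most $0.2$.*

*(b) The probability that it stops within $nt/4$ queries with any finite output is at most $0.6$.*

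**Corollary 2.** *Let $n\ge n_0$, and let $K$ exceed a sufficiently large absolute constant. The mixing time of every ergodic chain can be estimated within a factor $K$, with probability $0.9$, using $\tilde O(n^{1+2^{-\Omega(K)}}t_{\rm mix})$ queries. Conversely, any algorithm with this accuracy and confidence makes more than*

$$\frac{t\,n^{1+2^{-8K-6}}}{4\ln n}$$

*queries on $P_0$ with probability at least $0.4$.*

In particular, when $R$ is a fixed power of $\ln n$, the factor $\ln\ln n$ in Theorems 1 and 2 is optimal in order. Several questions remain open. The constants in the two exponents of Corollary 2 do not match. We do not know whether $nt_{\rm mix}$ in Theorem 1 can be replaced by $H+t_{\rm mix}$. Finally, Theorem 3 concerns sampling access only, and it does not apply to algorithms that read the entries of $P$.

## APPENDIX

**Proof of Lemma 1.** In Step 1 of the experiment, condition on $v$ and on the set $A$ of the last $h^2$ draws. Then

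$$Q(v,A)\le\delta(Q)+\rho(A)\le\delta(Q)+h\|\rho\|_2,$$

which bounds $E\xi$.

In Step 2, couple each of the $2h$ intermediate states, independently, with a draw from $\rho$ so that the two differ with probability at most $\delta(Q)$. Give them the same list when they agree. The successors of the draws from $\rho$ have law $\rho Q$. Hence, the graph built from these draws has at most $h^4\|\rho Q\|_2^2$ edges in expectation. Every edge of our matching either belongs to that graph or meets an index at which the coupling failed. Therefore,

$$hE\zeta\le2h\delta(Q)+h^4\|\rho Q\|_2^2.$$

Adding the two bounds proves the lemma. ∎

**Proof of Lemma 2.** Define

$$\bar Q(v,y)=Q(v,y)\mathbf 1\{Q(v,y)\le h^{-2}\},\qquad\mu(y)=\sum_vQ(u,v)\bar Q(v,y),$$

and let $B=\{y:\mu(y)\ge h^{-3}\}$. A state of probability greater than $h^{-2}$ occurs among $h^2$ draws with probability at least $1-e^{-1}>1/2$. Thus, $1-\sum_y\mu(y)\le2E\xi$. Outside $B$, we have $\mu(y)\le\min\{Q^2(u,y),h^{-3}\}$. It therefore remains to prove that

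$$\mu(B)\le4\sqrt{E\zeta}.\tag{3}$$

If $y\in B$ and $Q(v_i,y)\le h^{-2}$, let $b_i(y)$ be the number of occurrences of $y$ in the list of $v_i$. Otherwise, let $b_i(y)=0$. Define $b'_j(y)$ in the same way, and set

$$w_{ij}=\sum_{y\in B}\frac{b_i(y)b'_j(y)}{h^3\mu(y)}.$$

These weights vanish outside the edges of the graph. Since $Eb_i(y)=Eb'_j(y)=h\mu(y)$ on $B$, independence gives

$$E\sum_{i,j}w_{ij}=h\mu(B).\tag{4}$$

We claim that the weighted degree $W_i=\sum_jw_{ij}$ satisfies $EW_i^2\le4$. Condition on $b_i$. Put $\varphi(y)=b_i(y)/(h^3\mu(y))$ on $B$ and $\varphi=0$ elsewhere, so that $\varphi\le b_i$. The variables $w_{i1},\dots,w_{ih}$ are conditionally independent, with mean

$$h\sum_y\mu(y)\varphi(y)=h^{-2}\sum_yb_i(y)\le1/h.$$

Given also $v'_j=v$, the weight $w_{ij}$ is a sum of $h$ independent identically distributed terms. Hence,

$$E[w_{ij}^2\mid b_i,v'_j=v]\le h\sum_y\bar Q(v,y)\varphi(y)^2+\Big(h\sum_y\bar Q(v,y)\varphi(y)\Big)^2.$$

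The expression in parentheses is at most $h\cdot h^{-2}\sum_yb_i(y)\le1$, so it is at least its own square. Averaging over $v$ and using $\varphi^2\le\varphi b_i$, we obtain

$$E[w_{ij}^2\mid b_i]\le h^{-2}\sum_yb_i(y)^2+\frac1h,\qquad E[W_i^2\mid b_i]\le2+\frac1h\sum_yb_i(y)^2.$$

Finally,

$$E\sum_yb_i(y)^2\le h+h^2E\sum_y\bar Q(v_i,y)^2\le h+1\le2h.$$

This proves the claim. By symmetry, it also holds for the right vertices.

The $2h\zeta$ endpoints of a maximal matching cover all edges. Their weighted degrees therefore sum to at least $\sum_{i,j}w_{ij}$. Apply the Cauchy–Schwarz inequality jointly over the $2h$ vertices and the probability space. By (4),

$$h\mu(B)\le\sqrt{2hE\zeta}\,\sqrt{2h\cdot4}=4h\sqrt{E\zeta},$$

which is (3). ∎

**Proof of the proposition.** *Complexity.* We have $\lfloor\sqrt R\rfloor\ge\max\{3,R^{1/3}\}$, and $\lfloor h^{3/2}\rfloor\ge h^{4/3}$ for integers $h\ge3$. Thus,

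$$h_i\ge\min\{\bar h,R^{(4/3)^{i-1}/3}\},$$

and $c=O(\ell)$. Moreover, $N=O(m)$, $k_i=O(L^3N/s_i)$, and $\ln k=O(\ln(2m))$.

A draw from $\nu$ takes at most $2L$ queries, and $\sum_i1/s_i=O(1)$. Hence, Step 3 costs $O(L^4N)$. Group 0 costs $O(L^3NR\ln k)$ to check. Each group $1\le i<c$ costs $O(L^3N\ln k)$, because $h_{i+1}^2\le s_i$. Group $c$ has $O(L^3)$ members, each costing $O(N+\ln k)$. Summing gives the stated bound.

*Reliability of the checks.* By Hoeffding's inequality, an average in Step 4 is within $1/400$ of its expectation except with probability $1/(100k)$, provided that $C_1$ is large enough.

The empirical distribution of $r$ draws on $N$ states has expected total variation error at most $\frac12\sqrt{N/r}$. Changing one draw changes this error by at most $1/r$. By the bounded differences inequality, a distance computed in Step 5 is within $1/64$ of the true distance except with probability $1/(100k)$. Thus, all checks are accurate with probability at least $0.99$.

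*Acceptance.* A binomial variable $X$ with parameters $M,p$ satisfies $E(1+X)^{-1}\le1/(Mp)$. Hence, for either distribution $p$ sampled in Step 2,

$$E\sum_y\frac{p(y)^2}{a_y}\le\frac1M.$$

With probability at least $0.98$, the split chain therefore satisfies $\|\rho\|_2^2+\|\rho Q\|_2^2\le100/M$. If $\delta(Q)\le2^{-12}$, Lemma 1 then gives

$$\theta_h(u)\le3\cdot2^{-12}+10^{-3}+10^{-6}<1/400$$

for every $u$ and every $h\le\bar h$. Also, $\|Q(u,\cdot)-\rho\|_{TV}\le2^{-12}$. So every accurate check is passed.

*Rejection.* Fix any outcome of the splitting, and define

$$B_i=\{u:\theta_{h_{i+1}}(u)>1/100\}\quad(0\le i<c),$$

$$B_c=\{u:\|Q(u,\cdot)-\rho\|_{TV}>1/16\}.$$

Suppose that $\nu(B_i)>\eta_i$ for some $i$. Then group $i$ meets $B_i$ with probability at least $1-e^{-3}>0.95$, and such a state fails an accurate check. It is therefore enough to prove the implication

$$\nu(B_i)\le\eta_i\ \text{ for all } i\quad\Longrightarrow\quad\delta(Q^\Lambda)\le1/4.\tag{5}$$

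Run a chain $X_0,X_1,\dots$ with matrix $Q^2$ from an arbitrary state $x$. Attach to it labels $I_j$, starting with $I_0=0$. If $I_j=i<c$ and $X_j\notin B_i$, then, after $X_{j+1}$ is drawn, increase the label by one with probability

$$\min\Big\{1,\frac1{s_{i+1}Q^2(X_j,X_{j+1})}\Big\}.$$

In all other cases, keep the label. By Lemma 2, an eligible step increases the label with conditional probability at least $1/2$.

For every $j'$ and $y$, the probability that label $i$ is acquired at time $j'$ in the state $y$ is at most $1/s_i$. This also holds for the initial label, since $s_0=1$. By the Markov property, for $j\le L$,

$$\Pr(I_j=i,\ X_j\in B_i)\le\frac1{s_i}\sum_{j'=0}^j\sum_yQ^{2(j-j')}(y,B_i)\le\frac{N(L+1)}{s_i}\nu(B_i)\le\frac1{32(L+1)^2}.$$

Sum over $i\le c$ and $j\le L$. The probability that $X_j\in B_{I_j}$ for some $j\le L$ is at most $1/32$.

Let $S$ be the first $j$ at which $I_j=c$ or $X_j\in B_{I_j}$. Every step before $S$ is eligible, so $ES\le2c$ and $\Pr(S>L)\le1/32$. Thus, with probability at least $15/16$, we have $I_L=c$ and $X_L\notin B_c$. One more step of $Q$ gives

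$$\|Q^{2L+1}(x,\cdot)-\rho\|_{TV}\le\frac1{16}+\frac1{16}.$$

Since $x$ was arbitrary, (5) follows. ∎

**Proof of Theorem 1.** The error probabilities of the votes sum to less than $\sigma$. Suppose that no vote errs. Acceptance at $t$ implies $\delta(P^{\Lambda t})\le1/4$, so $\hat T\ge t_{\rm mix}$. By Remark 1, every $t\ge12t_{\rm mix}$ is accepted. Hence, the algorithm stops with $t<24t_{\rm mix}$.

A query to $P^t$ costs $t$ queries to $P$, and the vote at scale $j$ needs $O(\ln((j+2)/\sigma))$ tests. Summing over the powers of two gives the complexity bound. ∎

**Proof of Theorem 2.** Fix $t=2^j$ and write $g(y)=G(y,y)$. The strong Markov property gives

$$G(x,y)=\Pr\nolimits_x(\text{the killed walk visits } y)\,g(y).\tag{6}$$

*Size of $V$.* Start Wilson's algorithm at $y$. Then $y$ is a root exactly when the first walk dies at $y$, which has probability $g(y)$. Only this walk makes steps from $y$, and their expected number is $tg(y)$. If $y$ is a root, a second state $y'$ is a root exactly when its walk dies at $y'$ without visiting $y$. By the cycle-popping theorem, these conclusions about the tree and the step counts hold for any order. In particular,

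$$\Pr(y\text{ and }y'\text{ are roots})\le g(y)g(y'),\qquad y\ne y'.\tag{7}$$

Since $\pi G=\pi$, equality (6) gives $\pi_y=g(y)E_\pi(1-1/t)^{T_y}$. By stationarity, $\Pr_\pi(T_y=r)$ does not increase with $r$. By Markov's inequality, $\Pr_\pi(T_y<\lfloor2E_\pi T_y\rfloor+t)\ge1/2$. Consequently,

$$\Pr\nolimits_\pi(T_y<t)\ge\frac{t}{2(2E_\pi T_y+t)}.$$

Using $(1-1/t)^{t-1}\ge1/3$ and summing over $y$, we obtain

$$\sum_yg(y)\le6+12H/t.\tag{8}$$

Thus, in expectation, one run produces $O(1+H/t)$ roots and takes $O(t+H)$ steps.

*Time to reach $V$.* Let $A$ be the range of an independent killed walk from $x$, and let $Y=\sum_{y\in A}g(y)$. By (6), $EY=1$. Order each pair of visited states by their first visits. The strong Markov property gives

$$EY^2\le2\sum_{y,y'}G(x,y)G(y,y')=2.$$

Let $Z$ be the number of roots of one run that lie in $A$. Then $EZ=1$, and (7) gives $EZ^2\le EY+EY^2\le3$. Hence, $\Pr(Z>0)\ge1/3$.

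It follows that, with probability at least $1/5$, the run produces a root set that the killed walk from $x$ hits with probability at least $1/6$. By a union bound over $x$, except with probability $\sigma_j$, the set $V$ has this property for every $x$. Call such a set *good*.

An ordinary walk is a concatenation of killed walks, each of mean length at most $t$. It therefore reaches a good $V$ in expected time at most $6t$. For a good $V$, a query to $Q$ thus costs at most $7t$ transitions in expectation.

*Upper bound on $\hat T$.* We have $G(I-P)=(I-GP)/t$. The definition of $\tau$ then gives $\|zG\|_1\le(2\tau/t)\|z\|_1$ for every $z$ with zero sum. Thus, $\delta(Q)\le\delta(G)\le2\tau/t$. If no vote errs, the algorithm stops no later than the first $t\ge2^{13}\tau$, and so $\hat T=O(\ell(n,R)\tau)$.

*Lower bound on $\hat T$.* Suppose that $V$ is good and $\delta(Q^\Lambda)\le1/4$. Let $\operatorname{osc}(Pf-f)\le1$. Since $Pf-f$ has zero mean under $\pi$, we have $|Pf-f|\le1$.

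From any $x$, walk to $V$ and then make $\Lambda$ steps of $Q$. This defines a randomized stopping time $S$ for the original chain, with $E_xS\le(7\Lambda+6)t$. Optional stopping gives $|E_xf(X_S)-f(x)|\le E_xS$. The laws of $X_S$ for two starting states are within $1/4$ in total variation. Therefore,

$$\operatorname{osc}f\le2(7\Lambda+6)t+\tfrac14\operatorname{osc}f.$$

Since $\Lambda\ge129$, this implies $\operatorname{osc}f\le20\Lambda t$. By (2), $\tau\le\hat T$.

*Complexity.* All the sets are good and all the votes are correct except with probability $2\sum_j\sigma_j<0.04$. By (8) and the proposition, the expected cost of a scale, counted only when its set is good, is $\tilde O(R(t+H))$. There are $O(\ln(4\tau))$ scales with $t<2^{14}\tau$, and $\tau\le H$. Markov's inequality at level $0.05$ completes the proof. ∎

**Proof of Corollary 1.** Let $e_x$ be the point mass at $x$. Let $z_x$ be the vector with zero sum such that $z_x(I-P)=e_x-\pi$. Then $\|z_x\|_1\le2\tau$ and $\|z_x-z_y\|_1\le2\tau$. Since $I-P$ is injective on vectors with zero sum,

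$$\sum_yP(x,y)z_y=z_x-(e_x-\pi).$$

Hence, $D_r=z_{X_{r+1}}-z_{X_r}+e_{X_r}-\pi$ are martingale differences, and

$$E\|D_r\|_2^2=E\|z_{X_{r+1}}\|_2^2-E\|z_{X_r}-(e_{X_r}-\pi)\|_2^2\le E\|z_{X_{r+1}}\|_2^2-E\|z_{X_r}\|_2^2+4\tau.$$

For $p=T^{-1}\sum_{r<T}e_{X_r}$, we have $T(p-\pi)=\sum_{r<T}D_r+z_{X_0}-z_{X_T}$. If $T\ge\tau$, then

$$E\|p-\pi\|_2^2\le\frac{2(4\tau^2+4\tau T)+8\tau^2}{T^2}\le\frac{24\tau}T.$$

It remains to apply Markov's inequality and Theorem 2. ∎

**Proof of Theorem 3.** For a matrix $(1-1/t)I+Q/t$, regard a query as *active* with probability $1/t$. An active query is answered according to $Q$, and an inactive one returns the queried state.

*(a) Hard instances.* Set $k=\lceil2R\rceil$, $s_0=1$, and $s_{i+1}=k^4s_i^2$. For large $n$, we have $k\le R^2$, and so

$$s_c\le k^{2^{c+2}}\le R^{2^{c+3}}\le n^{1/4},\qquad s:=\sum_{i=0}^cs_i\le2n^{1/4}.$$

Choose lists $f_0,\dots,f_c$ of lengths $s_0,\dots,s_c$, whose entries are independent uniform states. The *level* of a state is the least $i$ such that the state occurs in $f_i$, if there is one. From a state of level $i<c$, the matrix $Q_f$ picks a uniform index $a\le s_{i+1}$ and moves to $f_{i+1}(a)$. All other rows are uniform. Put $P_f=(1-1/t)I+Q_f/t$.

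Except with probability $2/\sqrt n$, all entries of the lists are distinct. In that case, $P_f$ is irreducible and aperiodic. Let $\psi=c-i$ on level $i$, and $\psi=0$ off the lists. On the levels $i<c$, we have $P_f\psi-\psi=-1/t$. Elsewhere, this difference lies in $[0,1/t]$, because $cs\le n$. By (2), $\tau(P_f)\ge ct/2$.

Let $\mathcal E$ be the event in assertion (a). By validity, its probability on the random instance $P_f$ is at most $0.1+2/\sqrt n$. We show that its probability on $P_0$ is larger by at most $o(1)$, uniformly in $R$ and $t$.

Among the first $Rnt$ queries, more than $kn$ are active with probability at most $e^{-Rn/3}$. Remove this case from $\mathcal E$. Fix the activity indicators and the random bits of the algorithm, and add dummy queries if needed. We obtain a deterministic algorithm that makes exactly $kn$ queries to $U$ or to $Q_f$. Its queries and the event $\mathcal E$ are determined by the sequence of answers $y=(y_1,\dots,y_{kn})$.

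*Comparison of the two laws.* For a pair $(y,f)$, let $q_i$ be the number of queries at states of level $i$, and let $q=\sum_{i<c}q_i$. Call the pair *compatible* if, for every $i<c$, we have $q_i\le s_{i+1}$ and the answers to these queries are $f_{i+1}(1),\dots,f_{i+1}(q_i)$, in this order.

Consider the runs on $Q_f$ in which no index of any list is picked twice. Permuting the entries within the lists does not change the levels. Hence, for given $y$ and $q_0,\dots,q_{c-1}$, all choices of distinct indices are consistent with the same number of lists $f$. It follows that

$$\Pr\nolimits_{Q_f}(y)\ge\sum_{f:\ (y,f)\text{ compatible}}n^{-s-(kn-q)}\,\Phi(y,f),\tag{9}$$

where the left-hand side is averaged over $f$ and

$$\Phi(y,f)=\prod_{i<c}\ \prod_{a=0}^{q_i-1}\Big(1-\frac a{s_{i+1}}\Big).$$

Now generate a pair in the opposite order. First run the algorithm on $U$, so that $y$ is uniform. Choose $f_0$ uniformly. Given $y$ and $f_0,\dots,f_i$, the queries of level $i$ are determined. Write their answers at the beginning of $f_{i+1}$, discarding any excess, and fill the remaining places with independent uniform states.

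Under this procedure, a compatible pair has probability $n^{-kn-(s-q)}$, which is the coefficient in (9). Any other pair that it produces has some $q_i>s_{i+1}$, and hence $\Phi=0$. Moreover,

$$1-\Phi\le\sum_{i<c}\min\Big\{1,\frac{q_i^2}{s_{i+1}}\Big\}\le\sum_{i<c}\frac{q_i}{\sqrt{s_{i+1}}}.$$

With the expectation taken under this procedure, (9) gives

$$\Pr\nolimits_U(\mathcal E)-\Pr\nolimits_{Q_f}(\mathcal E)\le E\min\Big\{1,\sum_{i<c}\frac{q_i}{\sqrt{s_{i+1}}}\Big\}.\tag{10}$$

*Number of queries on a level.* By Chernoff's bound, except with probability $n2^{-6k}$, no state occurs in $y$ more than $6k$ times. Condition on such a $y$, and let

$$\beta_i=\max_x\Pr(x\text{ occurs in }f_i\mid y).$$

A state enters $f_{i+1}$ either as a random filler or as the answer to a query at a state of $f_i$. Thus,

$$\beta_0=1/n,\qquad\beta_{i+1}\le s_{i+1}/n+6k\beta_i.$$

Since $s_{i+1}\ge12ks_i$, induction gives $\beta_i\le2s_i/n$. The queries are fixed by $y$, so

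$$E[q_i\mid y]\le kn\beta_i\le2ks_i=\frac2k\sqrt{s_{i+1}}.$$

The right-hand side of (10) is therefore at most $n2^{-6k}+2c/k$. This tends to zero, because $k\ge\ln n$ and $c\le\log_2\ln n$. Averaging over the fixed randomness proves (a).

*(b)* On $P_0$, the expected number of active queries among the first $nt/4$ is at most $n/4$. Hence, some state $x$ is the argument or the answer of such a query with probability at most $1/2$.

Multiply the probabilities of all transitions between $x$ and the other states by $\gamma\in(0,1)$, and put the missing mass on the diagonal. The new matrix is positive. By (2), applied to the indicator of $x$, its constant $\tau$ tends to infinity as $\gamma\to0$. The runs on the two matrices can be coupled to agree until the first active query involving $x$.

Thus, for every finite $T$, validity implies that the run on $P_0$ stops within $nt/4$ queries with an output at most $T$ with probability at most $1/2+0.1$. Let $T\to\infty$. ∎

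**Proof of Corollary 2.** In Theorem 1, take $R=\max\{9,n^{\exp(-K/(2C))}\}$. Then $C\ell\le K/2+C\ln3\le K$ for large $K$, which gives the upper bound.

For the lower bound, set $R=n^{2^{-8K-6}}$. If $R<\ln n$, the assertion follows from Theorem 3(b). Otherwise, Theorem 3(a) applies with $c>8K$. A correct output on $P_0$ is at most $2Kt<ct/4$. Therefore, the algorithm stops within $Rnt$ queries with probability at most $0.2+0.1$. ∎
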